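# Which Covariate Adaptive Designs Allow the Semiparametric Efficiency Bound to Be Attained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate adaptive randomization with finitely many strata, Hahn's variance bound for the average treatment effect is attainable at every population with finite second moments (Rafi, 2023). The bound is known to be valid for far more general assignment mechanisms. We determine for which mechanisms it is attainable, allowing any known randomized or deterministic function of all baseline covariates whose treatment shares converge. For each atomless covariate distribution, one ridge-regularized balance statistic gives necessary and sufficient conditions for root-$n$ estimation, for sharpness of the bound, and for its exact attainment by a linear estimator. The statistic also gives the exact local minimax variance, which ranges from the classical value to infinity among designs with the same propensity score. For broad classes of sequential and rerandomized designs, we construct efficient estimators and confidence intervals that need neither smoothness nor the covariate distribution. In general, however, that distribution matters. Under permuted blocks with many small strata, the bound is attainable when it is known, and no root-$n$ consistent estimator exists when it is not.

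## 1 Introduction

In an experiment with covariate adaptive randomization (CAR), treatment is assigned with the baseline covariates in view. The experimenter may stratify, match, rerandomize, or steer each new assignment against the imbalance accumulated so far. For designs with finitely many strata, as in Bugni, Canay and Shaikh (2019), Rafi (2023) proves two results about the average treatment effect (ATE). The semiparametric efficiency bound is that of Hahn (1998), whatever the assignment mechanism. Moreover, one estimator attains it at every population with finite second moments. The second result is unusual: Ritov and Bickel (1990) show that a finite information bound need not be attainable without smoothness.

This paper asks three questions about general designs. Which designs make the bound attainable without smoothness? What replaces the bound under the other designs? Is knowledge of the assignment mechanism enough to construct the estimator?

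Existing lower bounds suggest that the mechanism matters only through the propensity score. Armstrong (2022) proves a likelihood expansion for essentially arbitrary designs. Bai, Liu, Shaikh and Tabord-Meehan (2026) obtain a convolution theorem with Hahn's variance for a large class of dependent assignments. Li and Simchi-Levi (2026) express the bound through the average propensity score. Attainment has been shown for particular designs, including fine stratification (Bai et al., 2026), the kernel Gram–Schmidt walk (Cytrynbaum, 2026), and sequential designs under stability or regularity conditions (Cook, Mishler and Ramdas, 2023; Zhang and van der Laan, 2025). Bai et al. also give a necessary condition for the *unadjusted* estimator to be efficient. We know of no earlier characterization of the designs under which *some* estimator reaches the bound.

Theorem 3.1 gives such a characterization for each atomless covariate distribution. Fix a dictionary of covariate functions before sampling, of any length but of small total mean square. The bound is sharp if and only if the ridge-regularized Mahalanobis imbalance of every such dictionary is $o_p(n)$. Variants of this condition characterize root-$n$ estimation and exact attainment by a linear estimator. When a condition fails, the corresponding property fails at a fixed population with Gaussian errors. No regularity is imposed on the estimator.

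Theorem 3.2 answers the second question. The local minimax variance equals the classical one plus the limiting worst-case imbalance. The assignment mechanism can therefore change the attainable variance at first order, even when every unit is treated with probability one half given all covariates.

For the third question, Theorems 4.1 and 4.2 give explicit efficient estimators that do not use the covariate distribution, together with a consistent variance estimator. They cover sequential designs whose assignment probabilities never converge. Theorem 4.3 shows that the general answer is nevertheless negative. For designs with many small strata, it computes the exact price of not knowing the covariate distribution, and this price can be infinite. The covariate distribution is known to affect minimax rates in observational studies (Robins et al., 2008; Zeng et al., 2024). Here it matters although the assignment mechanism is completely known.

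Several of our tools are classical. The duality between linear estimators and Gaussian priors goes back to Pinsker (1980). Minimax linear weights appear in Donoho (1994), Armstrong and Kolesár (2021) and Hirshberg and Wager (2021), and Chen, Valiant and Valiant (2020) study them for arbitrary known sampling schemes. Worst-case imbalance as a measure of a design appears in Efron (1971) and Kallus (2018). Our removal of an exceptional event is in the spirit of Nikishin (1970), and superimposing perturbations along a subsequence follows Ritov and Bickel (1990). The sequential weights adapt the stick-breaking idea of Hadad et al. (2021). The small-strata lower bound uses the completeness argument for mixture models (van der Vaart, 1998, Chapter 25).

Section 2 describes the framework. Section 3 characterizes attainability and computes the attainable bound. Section 4 treats an unknown covariate distribution. Section 5 concludes and states what remains open. Proofs are in the appendix.

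## 2 Preliminaries

### 2.1 Population and sampling framework

The vectors $W_i=(Y_i(0),Y_i(1),Z_i)$ are i.i.d. with law $Q$. The covariates $Z_i\in\mathbb R^k$ have law $G$, and $\|f\|^2=\int|f|^2\,dG$ for scalar or vector $f$. Let $\mathbf Q(G)$ be the set of all $Q$ with covariate law $G$ and $\mathbb E\,Y(a)^2<\infty$ for $a=0,1$. Write
$$m_a(z)=\mathbb E[Y(a)\mid Z=z],\qquad \sigma_a^2(z)=\operatorname{Var}[Y(a)\mid Z=z],\qquad \beta=\mathbb E[Y(1)-Y(0)].$$

**Assumption 2.1.** The assignments $(A_1,\dots,A_n)\in\{0,1\}^n$ are drawn from a known kernel $\alpha_n(\cdot\mid Z_1,\dots,Z_n)$. They are independent of the potential outcomes given the covariates. The observed outcome is $Y_i=Y_i(A_i)$.

**Assumption 2.2.** There are $c>0$ and a measurable $\pi:\mathbb R^k\to[c,1-c]$ such that, for every bounded measurable $f$,
$$\frac1n\sum_i\{A_i-\pi(Z_i)\}f(Z_i)\to_p0.$$

Assumption 2.1 is maintained throughout. Assumption 2.2 carries no rate, permits deterministic designs, and lets $\pi$ depend on $G$.

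Let $D_n=(Z_i,A_i)_{i\le n}$, $\pi_1=\pi$ and $\pi_0=1-\pi$, and put
$$I_{ai}=\mathbb I\{A_i=a\},\quad \varsigma_i=2A_i-1,\quad \varepsilon_i=Y_i-m_{A_i}(Z_i),\quad \sigma_i^2=\sigma^2_{A_i}(Z_i),\quad w_i^*=\frac1{\pi_{A_i}(Z_i)}.$$
The conditional ATE and the infeasible augmented inverse probability weighted estimator are
$$\bar\beta_n=\frac1n\sum_i(m_1-m_0)(Z_i),\qquad \tilde\beta_n=\bar\beta_n+\frac1n\sum_i\varsigma_iw_i^*\varepsilon_i .$$
By Lemma C.1, $\sqrt n(\tilde\beta_n-\beta)\to_d\mathcal N(0,\mathbb V_*)$, where
$$\mathbb V_*=\mathbb V_0+\operatorname{Var}[(m_1-m_0)(Z)],\qquad \mathbb V_0=\mathbb E\Big[\frac{\sigma_1^2(Z)}{\pi_1(Z)}+\frac{\sigma_0^2(Z)}{\pi_0(Z)}\Big].$$
This is Hahn's bound. By Corollary 3.1 of Armstrong (2022), every fixed regular submodel has the same Gaussian limit experiment as under independent assignment with propensity score $\pi$. Classical theory thus gives the same bound for all the designs considered here.

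**Example 2.1 (Random target proportions).** Let $Z$ be uniform on $[0,1)$, and divide this interval into $\mathcal S_n\to\infty$ equal strata. Each stratum independently draws a target $P\in[0,1]$ from a fixed nondegenerate law with mean $1/2$. Its units are then treated independently with probability $P$.

**Example 2.2 (Sequential designs).** Given the earlier covariates and assignments, unit $i$ is treated with probability $p_i(Z_i)$. The function $p_i(\cdot)$ is determined by that history through a known rule that does not depend on $n$. Examples are minimization (Pocock and Simon, 1975) and its extensions to continuous covariates (Ma et al., 2024).

**Example 2.3 (Many small strata).** Let $Z$ have a density $g$ on $[0,1)$ with $1/2\le g\le2$. Divide the interval into $\mathcal S_n$ equal strata, with $n/\mathcal S_n\to\lambda\in(0,\infty)$. Independently across strata, the assignment vector of a stratum with $N$ units is drawn from a fixed law on $\{0,1\}^N$. Let $p_1(N)$ be its expected treated fraction and $p_0=1-p_1$. We assume that neither function vanishes identically. Stratified permuted block randomization with target $1/2$, as defined by Rafi (2023), has $p_1(N)=\lfloor N/2\rfloor/N$.

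For stratified designs, $N(s)$ is the size of stratum $s$ and $N(a,s)$ is the number of its units in arm $a$.

### 2.2 Notions of attainability

Let $F(v,t)=\Pr(|\mathcal N(0,v)|>t)$, with $F(\infty,t)=1$. Estimators may use auxiliary randomization.

**Definition 2.1.**

1. The ATE is *root-$n$ estimable* on a model if some estimator satisfies $\sqrt n(T_n-\beta)=O_p(1)$ at every $Q$ in the model.
2. The bound is *sharp* on a model if there are estimators $T_{n,j}$ such that, for every $Q$ in the model and every $t>0$,
$$\limsup_{j\to\infty}\limsup_{n\to\infty}\Pr\nolimits_Q\big(\sqrt n|T_{n,j}-\beta|>t\big)\le F(\mathbb V_*(Q),t).$$
3. An estimator is *efficient at* $Q$ if $\sqrt n(T_n-\tilde\beta_n)\to_p0$ under $Q$.

A *linear* estimator has the form $T_n(w)=n^{-1}\sum_i\varsigma_iw_iY_i$, with weights that do not depend on the outcomes. The cross-fitted kernel estimator of Rafi (2023) is linear. Define the cost and the imbalance of weights $w$ by
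$$C_n(w)=\frac1n\sum_i(w_i-w_i^*)^2,\qquad B_{an}(w,f)=\frac1{\sqrt n}\sum_i(I_{ai}w_i-1)f(Z_i),$$
and write $|B_n|^2=|B_{0n}|^2+|B_{1n}|^2$. Then
$$\sqrt n\{T_n(w)-\bar\beta_n\}=\frac1{\sqrt n}\sum_i\varsigma_iw_i\varepsilon_i+B_{1n}(w,m_1)-B_{0n}(w,m_0).\tag{2.1}$$

## 3 The attainable efficiency bound

In this section $G$ is fixed and estimators may depend on it. The impossibility results therefore also apply when $G$ is unknown.

### 3.1 A characterization of attainability

A *dictionary* is a square-integrable map $\psi$ from $\mathbb R^k$ to a Euclidean space of any dimension. Its *ridge imbalance* is
$$M_n(\psi)=\frac1n\sum_{a=0}^1d_a'\Big(\mathrm{Id}+\sum_iI_{ai}\psi(Z_i)\psi(Z_i)'\Big)^{-1}d_a,\qquad d_a=\sum_i\Big(\frac{I_{ai}}{\pi_a(Z_i)}-1\Big)\psi(Z_i).$$
The usual ridge identity gives
$$M_n(\psi)=\min_{w\in\mathbb R^n}\big\{C_n(w)+|B_n(w,\psi)|^2\big\}.\tag{3.1}$$
Define
$$H(\eta,x)=\limsup_{n\to\infty}\ \sup_{\|\psi\|^2\le\eta}\Pr\big(M_n(\psi)>x\big).$$
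This function involves no outcomes. The dictionary may be tailored to the design, to $n$ and to $G$, but not to the realized sample.

**Theorem 3.1.** *Let $G$ be atomless and let Assumption 2.2 hold.*

*(a) The ATE is root-$n$ estimable on $\mathbf Q(G)$ if and only if $\lim_{x\to\infty}H(1,x)=0$.*

*(b) The following are equivalent.*

- *(i) The bound $\mathbb V_*$ is sharp on $\mathbf Q(G)$.*
- *(ii) For every prior on $\mathbf Q(G)$, some estimator is efficient at almost every $Q$.*
- *(iii) $\lim_{\eta\downarrow0}H(\eta,x)=0$ for every $x>0$.*

*(c) Some linear estimator is efficient at every $Q\in\mathbf Q(G)$ if and only if*
$$\lim_{x\to\infty}\ \sup_{0<\eta\le1}H(\eta,x\eta)=0.$$

The three conditions say that the worst-case imbalance is bounded, that it vanishes with $\eta$, and that it vanishes in proportion to $\eta$. By (3.1),
$$M_n(\sqrt\eta\,\psi)\ge\eta M_n(\psi)\qquad(0<\eta\le1),\tag{3.2}$$
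so $H(1,1/\eta)\le H(\eta,1)$ and the conditions are nested. One continuously distributed covariate makes $G$ atomless. The necessity statements do not use this assumption.

The main step toward sufficiency exchanges two quantifiers. In (3.1) the weights depend on the dictionary, whereas an estimator needs one set of weights for all regression functions.

**Definition 3.1.** Weights $w=w(D_n)$ are *$K$-controlled* on an event $E\in\sigma(D_n)$ if
$$\mathbb E\Big[\mathbb I_E\Big\{|B_n(w,f)|^2+\frac1n\sum_iw_i^2f(Z_i)^2\Big\}\Big]\le K\|f\|^2\quad\text{for all }f\in L_2(G).$$
A sequence of weights is *stable* if for each $\delta>0$ there is $K$ such that, for all large $n$, the weights are $K$-controlled on an event of probability at least $1-\delta$.

**Lemma 3.1.** *Let $G$ be atomless and fix $n$. Suppose that $\Pr(M_n(\psi)>x)\le\delta$ whenever $\|\psi\|^2\le\eta$, where $x,\delta,\eta>0$. Then there are weights $w$ and an event $E$ such that $\Pr(E^c)\le8\delta$, $\mathbb E[\mathbb I_EC_n(w)]\le8x$, and $w$ is $(2+24x/\eta)$-controlled on $E$.*

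### 3.2 The value of the attainable bound

Fix $m_0^\circ,m_1^\circ\in L_2(G)$ and variance functions $\sigma_a^2$ bounded away from zero and infinity. Let $\mathbf Q_\rho$ consist of the laws in $\mathbf Q(G)$ with these conditional variances and $\|m_a-m_a^\circ\|\le\rho$ for both arms. Define $M_n^\sigma$ by (3.1), with $C_n(w)$ replaced by $C_n^\sigma(w)=n^{-1}\sum_i\sigma_i^2(w_i-w_i^*)^2$.

We state the result for $\bar\beta_n$, whose classical bound is $\mathbb V_0$. The other term of $\mathbb V_*$ is the variance of $\sqrt n(\bar\beta_n-\beta)$, which the design does not affect.

**Theorem 3.2.** *Under Assumption 2.2,*
$$\lim_{\rho\downarrow0}\limsup_{n\to\infty}\ \inf_T\sup_{Q\in\mathbf Q_\rho}n\,\mathbb E_Q(T-\bar\beta_n)^2=\mathbb V_0+\Delta,$$
*where the infimum is over all estimators and*
$$\Delta=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sup_{\|\psi\|^2\le\eta}\mathbb E\,M_n^\sigma(\psi)\in[0,\infty].$$

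The classical calculation misses $\Delta$ because it fixes the directions of perturbation before letting $n$ grow. A design can become unbalanced in new directions at each sample size.

**Example 2.1, continued.** Take $\pi=1/2$ and unit variances, so that $\mathbb V_0=4$. Expanding the square gives
$$\mathbb E|B_n(w^*,f)|^2\le2(1+n/\mathcal S_n)\|f\|^2.$$
Thus Assumption 2.2 holds. If $n/\mathcal S_n$ is bounded, Markov's inequality verifies Theorem 3.1(c), and the bound is attained everywhere.

Suppose instead that $\mathcal S_n=o(n)$. Let $\psi$ be $\sqrt\eta$ times the vector of stratum indicators. Then $\|\psi\|^2=\eta$ and
$$M_n(\psi)=\frac1n\sum_{a,s}\frac{\{2N(a,s)-N(s)\}^2}{1/\eta+N(a,s)}.$$
Replacing $N(a,s)$ by $N(s)$ in the denominators gives a smaller variable, bounded by $2$. By Fatou's lemma its mean has lower limit at least $2\,\mathbb E(2P-1)^2>0$, whatever $\eta$ is. Hence the bound is not sharp.

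Fatou's lemma applied to $M_n(\psi)$ itself gives $\Delta\ge\mathbb E[1/\{P(1-P)\}]-4$. Inserting the weights $1/P$ and $1/(1-P)$ in (3.1) gives the reverse inequality. Therefore
$$\mathbb V_0+\Delta=\mathbb E\frac1{P(1-P)},$$
which can take any value in $(4,\infty]$.

## 4 Efficient estimation when the covariate distribution is unknown

### 4.1 A feasible estimator

Take nested finite Borel partitions $\mathcal P_n$ of $\mathbb R^k$ that together generate the Borel sets and have $L_n=o(\sqrt n)$ cells. Slowly refined dyadic partitions will do. Let $G_n$ be the empirical covariate distribution. For $z$ in a cell $J\in\mathcal P_n$, set
$$\hat m_a(z)=\frac{n^{-1}\sum_iI_{ai}w_iY_i\,\mathbb I_J(Z_i)}{G_n(J)+n^{-1/2}}.$$
Define
$$\hat\varphi_i=\varsigma_iw_i\{Y_i-\hat m_{A_i}(Z_i)\}+(\hat m_1-\hat m_0)(Z_i),$$
$$\hat\beta_n(w)=\frac1n\sum_i\hat\varphi_i,\qquad \hat{\mathbb V}_n=\frac1n\sum_i\{\hat\varphi_i-\hat\beta_n(w)\}^2 .$$
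The estimator $\hat\beta_n(w)$ is linear. We do not cross-fit, since a general design makes the folds dependent.

**Lemma 4.1.** *Let $Q\in\mathbf Q(G)$, and let $w$ be $K$-controlled on $E_n$ for all large $n$. Then, for each $a$,*
$$\mathbb I_{E_n}\Big\{|B_n(w,\hat m_a-m_a)|^2+\frac1n\sum_i(1+w_i^2)(\hat m_a-m_a)^2(Z_i)\Big\}\to_p0 .$$
*Consequently, on $E_n$,*
$$\sqrt n\{\hat\beta_n(w)-\bar\beta_n\}=\frac1{\sqrt n}\sum_i\varsigma_iw_i\varepsilon_i+o_p(1).\tag{4.1}$$

**Theorem 4.1.** *Let $G$ be arbitrary and let $\pi$ take values in $[c,1-c]$. Suppose that $w$ is stable and $C_n(w)\to_p0$. Then Assumption 2.2 holds. At every $Q\in\mathbf Q(G)$, the estimator $\hat\beta_n(w)$ is efficient and $\hat{\mathbb V}_n\to_p\mathbb V_*$.*

Wald intervals are therefore asymptotically exact whenever $\mathbb V_*>0$.

For the designs of Rafi (2023), take $w_i=N(s)/N(a,s)$ for a unit in stratum $s$ and arm $a$. These weights are bounded with probability tending to one, their cost vanishes, and they balance the stratum indicators exactly. Conditioning on stratum labels and assignments shows that they are stable. No rate of convergence of the treatment shares is needed.

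The next result treats designs that use the covariates without discretizing them. For a symmetric matrix, $(\cdot)_+$ replaces negative eigenvalues by zero.

**Theorem 4.2.** *In each of the following cases, explicit weights that do not depend on $G$ satisfy the hypotheses of Theorem 4.1.*

*(a) The design is sequential, and $\int|n^{-1}\sum_{i\le n}p_i-\pi|\,dG\to_p0$ for some possibly unknown $\pi$. There are a known $c>0$ and known positive integers $b_n=o(n)$ such that, with probability tending to one, for $G$-almost every $z$, the average of $p_i(z)$ over any $b_n$ consecutive indices $i\le n$ lies in $[c,1-c]$.*

*(b) Both the known function $\pi$ and the probabilities $\Pr(A_i=1\mid Z_1,\dots,Z_n,A_1,\dots,A_{i-1})$ lie in $[c,1-c]$. For a known $L>0$,*
$$\operatorname{tr}(\Sigma_n-L\,\mathrm{Id})_+=o_p(n),$$
*where $\Sigma_n$ is the second moment matrix of $(A_i-\pi(Z_i))_{i\le n}$ given the covariates.*

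Case (a) permits deterministic assignments. By the ergodic theorem, it includes any rule $p_i(z)=h(X_{i-1},z)\in[c,1-c]$ driven by a positive Harris recurrent Markov chain $X_i$. In minimization, $X_i$ is the running imbalance. Neither a mixing rate nor continuity of $h$ is required.

Case (b) lets the largest eigenvalue of $\Sigma_n$ diverge. For example, rerandomize fair coins under *any* criterion with acceptance probability at least $e^{-\kappa_n}$ given the covariates, where $\kappa_n=o(n)$. Then reverse each assignment independently with a small fixed probability $c$. The resulting law has relative entropy at most $\kappa_n$ from fair coins. Under fair coins, $\mathbb E\exp|\Pi(A-\tfrac12)|^2\le2^{r/2}$ for every projection $\Pi$ of rank $r$. The entropy inequality gives $\operatorname{tr}(\Pi\Sigma_n)\le\kappa_n+r$, so (b) holds with $L=1$.

### 4.2 The price of not knowing the covariate distribution

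The dependence on $G$ in Section 3 cannot be removed in general. Consider Example 2.3. Given $Z$, let $N'$ be one plus a Poisson variable with mean $\lambda g(Z)$. This is the limiting size of the stratum containing a unit with covariate $Z$. Put
$$\pi(Z)=\mathbb E[p_1(N')\mid Z],\qquad \mathbb V_0^\sharp=\mathbb E\Big[\frac{\sigma_1^2(Z)}{p_1(N')}+\frac{\sigma_0^2(Z)}{p_0(N')}\Big].$$
Let $\Theta$ be the set of triples $(g,m_0,m_1)$, where $g$ is a density with $1/2\le g\le2$ and $m_a\in L_2[0,1)$. It is complete under the $L_2$ metric. Each triple defines a population with standard normal errors.

**Theorem 4.3.** *In Example 2.3, the following hold.*

*(a) For each $G$, Assumption 2.2 holds with this $\pi$. A linear estimator that uses $G$ is efficient at every $Q\in\mathbf Q(G)$.*

*(b) Suppose that $p_0$ and $p_1$ are bounded away from zero. Give weight $1/p_a(N(s))$ to units in stratum $s$ and arm $a$. Then, for every $G$ and every $Q\in\mathbf Q(G)$,*
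$$\sqrt n\{\hat\beta_n(w)-\beta\}\to_d\mathcal N\big(0,\ \mathbb V_0^\sharp+\operatorname{Var}[(m_1-m_0)(Z)]\big).$$

*(c) For any estimator $T_n$ that does not depend on $G$, all triples outside a meagre subset of $\Theta$ satisfy*
$$\limsup_{n\to\infty}\Pr\big(\sqrt n|T_n-\bar\beta_n|>t\big)\ge F(\mathbb V_0^\sharp,t)\qquad\text{for every }t>0.$$

If $p_1$ is not constant, Jensen's inequality gives $\mathbb V_0^\sharp>\mathbb V_0$. By Baire's theorem, (c) holds simultaneously for countably many estimators on a dense subset of $\Theta$. That subset contains triples arbitrarily close to $(1,0,0)$, where $\sqrt n(\bar\beta_n-\beta)$ has arbitrarily small variance. Since $\mathbb V_0^\sharp$ is lower semicontinuous and $\mathbb V_*$ is continuous on $\Theta$, we conclude:

> With $G$ unknown, Hahn's bound is sharp in Example 2.3 if and only if the expected treated fraction does not depend on the stratum size.

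If $p_1(N)\in\{0,1\}$ for some $N$, then $\mathbb V_0^\sharp=\infty$ and the ATE is not root-$n$ estimable. This happens under stratified permuted block randomization, where rounding down gives $p_1(1)=0$. Under the same design, part (a) gives an efficient estimator once $G$ is known. Randomized rounding makes $p_1$ constant and removes the obstruction.

## 5 Conclusion

The validity of Hahn's bound depends only on the limiting treatment shares. Its attainability depends on whether the design balances every prespecified dictionary, and the worst-case imbalance is exactly the additional local minimax variance. With an unknown covariate distribution, even the dependence of treatment on stratum size can destroy root-$n$ estimation.

Two questions remain open. The condition for a single *nonlinear* estimator to be efficient at every population lies between those of Theorem 3.1(b) and (c), and we have not located it. For unknown $G$, our conditions are necessary and sufficient for Example 2.3, but not for all designs. The efficiency statements are also pointwise, as in Rafi (2023), so they do not promise gains at a given sample size.

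## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, version of May 2026.

Armstrong, T. B. and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Bai, Y., J. Liu, A. M. Shaikh and M. Tabord-Meehan (2026). On the efficiency of highly stratified experiments. arXiv:2307.15181.

Bugni, F. A., I. A. Canay and A. M. Shaikh (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quantitative Economics* 10.

Chen, J. Y., G. Valiant and P. Valiant (2020). Worst-case analysis for randomly collected data. *Advances in Neural Information Processing Systems* 33.

Cook, T., A. Mishler and A. Ramdas (2023). Semiparametric efficient inference in adaptive experiments. arXiv:2311.18274.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

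Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B* 80.

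Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Ma, W., P. Li, L.-X. Zhang and F. Hu (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *Journal of the American Statistical Association* 119.

Nikishin, E. M. (1970). Resonance theorems and superlinear operators. *Russian Mathematical Surveys* 25.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16.

Pocock, S. J. and R. Simon (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18.

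Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zeng, Z., S. Balakrishnan, Y. Han and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, W. and M. van der Laan (2025). Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135.

## Appendix A. Proofs of theorems

The proof of Theorem 3.1 uses Lemma 4.1 and Theorem 4.1, whose proofs do not depend on it. The letter $C$ denotes a constant that does not depend on $n$.

### A.1 Proof of Theorem 3.1

**Sufficiency in (a).** Choose $x_j$ with $H(1,x_j)<1/j$. Apply Lemma 3.1 for each $j$ and all large $n$, and combine the resulting weights by Lemma C.3. This gives stable weights $w^0$. By (2.1), $\sqrt n\{T_n(w^0)-\bar\beta_n\}$ has bounded second moment on the events where $w^0$ is $K$-controlled. Thus $T_n(w^0)$ is root-$n$ consistent at every $Q$.

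**Sufficiency in (c).** Choose $x_j$ with $H(\eta,x_j\eta)<1/j$ for all $\eta\le1$. For each $j$, a diagonal argument gives $\eta_{nj}\to0$ as $n\to\infty$ such that, for large $n$,
$$\sup_{\|\psi\|^2\le\eta_{nj}}\Pr\big(M_n(\psi)>x_j\eta_{nj}\big)\le1/j.$$
Lemma 3.1 gives weights that are $(2+24x_j)$-controlled on an event of probability at least $1-8/j$. Their expected cost on that event tends to zero. Lemma C.3 and Theorem 4.1 complete the argument.

**In (b), (iii) implies (i) and (ii).** The condition in (a) holds, so stable weights $w^0$ exist. Choose $\eta_j$ with $H(\eta_j,j^{-3})<1/j$. For large $n$, Lemma 3.1 gives weights $w^j$ that are $K_j$-controlled on events $E_n^j$, where
$$\Pr(E_n^j)\ge1-8/j,\qquad \mathbb E[\mathbb I_{E_n^j}C_n(w^j)]\le8j^{-3}.$$
Split each outcome into $Y'=Y\,\mathbb I\{|Y|\le j\}$ and $Y''=Y-Y'$. Let $T_{n,j}$ be $\hat\beta_n(w^j)$ computed from $Y'$, plus $T_n(w^0)$ computed from $Y''$. The infeasible estimator splits in the same way, as $\tilde\beta_n=\tilde\beta_n'+\tilde\beta_n''$.

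By (4.1), the contribution of $Y'$ to $\sqrt n(T_{n,j}-\tilde\beta_n)$ on $E_n^j$ is
$$n^{-1/2}\sum_i\varsigma_i(w_i^j-w_i^*)\varepsilon_i'+o_p(1).$$
The leading term has second moment at most $8/j$ on that event. By (2.1), on an event where $w^0$ is $K$-controlled, the contribution of $Y''$ has second moment at most
$$C_K\sum_a\mathbb E\big[Y(a)^2\,\mathbb I\{|Y(a)|>j\}\big].$$
It follows that $r_{n,j}(Q)=\mathbb E_Q\min\{1,\sqrt n|T_{n,j}-\tilde\beta_n|\}$ satisfies $\lim_j\limsup_nr_{n,j}(Q)=0$ for every $Q$. With Lemma C.1, this proves (i).

The functions $r_{n,j}$ are measurable in $Q$, because conditional means are limits of cell averages. Given a prior, choose increasing $n_j$ such that
$$\sup_{n\ge n_j}r_{n,j}\le\limsup_nr_{n,j}+1/j$$
outside a set of prior probability $2^{-j}$. Use $T_{n,j}$ when $n_j\le n<n_{j+1}$. The Borel–Cantelli lemma gives (ii).

In the rest of the proof the errors are standard normal, and $h=(1/\pi_0,1/\pi_1)$.

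**In (b), each of (i) and (ii) implies (iii).** Suppose that (iii) fails. There are then $x,\delta>0$ with the following property. For every $\eta>0$, one can choose $n_\ell\uparrow\infty$ and dictionaries satisfying
$$\|\psi_\ell\|^2\le\eta2^{-\ell},\qquad \Pr\big(M_{n_\ell}(\psi_\ell)>x\big)\ge\delta .$$
Take the Gaussian prior of Lemma C.5 with $\Psi=(\sqrt\eta\,h,\psi_1,\psi_2,\dots)$, so that $\|\Psi\|^2\le C\eta$. Adding coordinates to a dictionary can only increase the quantity $\Lambda_n$ of (C.1). Hence Lemma C.4 gives
$$\Lambda_{n_\ell}(\Psi)\ge\mathbb V_0+M_{n_\ell}(\psi_\ell)-o_p(1).$$
Under the prior, both $n(\bar\beta_n-\beta)^2$ and $\mathbb V_*(Q)-\mathbb V_0$ have mean at most $2\|\Psi\|^2$. By Lemma C.5 and Markov's inequality, every estimator satisfies, for any $u>0$,
$$\limsup_n\Pr\big(\sqrt n|T_n-\beta|>1\big)\ge(1-\delta)F(\mathbb V_0,1+u)+\delta F(\mathbb V_0+x,1+u)-C\eta/u^2 .$$
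Here the probability is averaged over the prior.

Under (i) or (ii), the reverse Fatou lemma bounds the infimum of the left side over estimators by the prior mean of $F(\mathbb V_*(Q),1)$. That mean tends to $F(\mathbb V_0,1)$ as $\eta\downarrow0$. Letting $\eta\downarrow0$ and then $u\downarrow0$ gives $F(\mathbb V_0,1)\ge F(\mathbb V_0+x,1)$, a contradiction.

**Necessity in (a).** If the condition fails, choose $\delta>0$, $n_\ell\uparrow\infty$ and $\|\psi_\ell\|\le1$ with $\Pr(M_{n_\ell}(\psi_\ell)>4^\ell)\ge\delta$. Let $\Psi$ stack $h$ and all the dictionaries $2^{-\ell/2}\psi_\ell$. By (3.2) and Lemma C.4, $\Lambda_{n_\ell}(\Psi)\ge2^\ell-o_p(1)$ on an event of probability at least $\delta$.

Lemma C.5 then gives $\limsup_n\Pr(\sqrt n|T_n-\bar\beta_n|>t)\ge\delta$ for every $t$ and every estimator. If $T_n$ were root-$n$ consistent at every $Q$, the reverse Fatou lemma and dominated convergence would make this upper limit tend to zero as $t\to\infty$.

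**Necessity in (c).** Let $T_n(w)$ be efficient everywhere. When $m_0=m_1=0$, the variable $\sqrt n\{T_n(w)-\tilde\beta_n\}$ is conditionally $\mathcal N(0,C_n(w))$. Thus $C_n(w)\to_p0$. Setting one regression function equal to $f$ and the other to zero in (2.1) now gives
$$B_n(w,f)\to_p0\qquad\text{for every }f\in L_2(G).\tag{A.1}$$
Suppose that the condition in (c) fails. Choose $\delta>0$ and $\eta_\ell\le1$ with $H(\eta_\ell,4^\ell\eta_\ell)>2\delta$. Then choose $n_\ell\uparrow\infty$ and $\|\psi_\ell\|^2\le\eta_\ell$ such that
$$\Pr\big(M_{n_\ell}(\psi_\ell)>4^\ell\eta_\ell\big)>2\delta,\qquad \Pr\big(C_{n_\ell}(w)>\eta_\ell\big)\le\delta.$$
By (3.1), $|B_{n_\ell}(w,\psi_\ell)|^2>(4^\ell-1)\eta_\ell$ with probability at least $\delta$.

Let $f=\sum_\ell(2^\ell\eta_\ell)^{-1/2}\theta_\ell'\psi_\ell$, with independent standard normal vectors $\theta_\ell$. Almost surely $f\in L_2(G)$. Given $D_{n_\ell}$ and the weights, the two variables $B_{an_\ell}(w,f)$ are centered normal. With probability at least $\delta$, their variances sum to at least $(4^\ell-1)/2^\ell$. This contradicts (A.1) averaged over $f$. ∎

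### A.2 Proof of Theorem 3.2

Let $\mathcal R_n(\rho)$ be the scaled minimax risk, and let $\Lambda_n$ be as in (C.1). We show that, for every $n$,
$$\sup_{\|\psi\|^2\le\rho^2/96}\mathbb E\,\Lambda_n(\psi)\le\mathcal R_n(\rho)\le\sup_{\|\psi\|^2\le4\rho^2}\mathbb E\,\Lambda_n(\psi).\tag{A.2}$$
The theorem then follows from Lemma C.4. Subtracting known functions from the outcomes, we may assume that $m_a^\circ=0$.

**Upper bound.** On square-integrable weights $w(D_n)$, consider
$$J_\psi(w)=\mathbb E\Big[\frac1n\sum_i\sigma_i^2w_i^2+|B_n(w,\psi)|^2\Big],\qquad\|\psi\|^2\le4\rho^2 .$$
These functions are convex and coercive, and lower semicontinuous by Fatou's lemma. A convex combination $\sum_jt_jJ_{\psi_j}$ corresponds to the stacked dictionary $(\sqrt{t_j}\,\psi_j)_j$. Also $\inf_wJ_\psi(w)=\mathbb E\,\Lambda_n(\psi)$. Lemma C.2 therefore gives one $w$ for which every $J_\psi(w)$ is at most the right side of (A.2). By (2.1), the scaled risk of $T_n(w)$ is at most $J_\psi(w)$ with $\psi=\sqrt2\,(m_0,m_1)$.

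**Lower bound.** Fix $\|\psi\|^2\le\rho^2/96$. After rotating $\psi$ and deleting null coordinates, its coordinates are linearly independent in $L_2(G)$. Take normal errors and $m_a=\sqrt{12}\,\theta_a'\psi$. For $\theta=(\theta_0,\theta_1)$, put
$$\chi(\theta)=\Big(1-\rho^{-1}\sqrt{\|m_0\|^2+\|m_1\|^2}\Big)_+ .$$
This function has compact support and Lipschitz constant at most $8^{-1/2}$. For standard normal $\theta$, we have $\mathbb E(\|m_0\|^2+\|m_1\|^2)\le\rho^2/4$, so $\mathbb E\chi^2\ge(\mathbb E\chi)^2\ge1/4$.

Use the prior whose density is proportional to $\chi^2$ times the standard normal density. It is supported on $\mathbf Q_\rho$. Its Fisher information in a unit direction $e$ is
$$\frac{4\,\mathbb E(\partial_e\chi-\chi\,e'\theta/2)^2}{\mathbb E\chi^2}\le16\Big(\frac28+\frac24\Big)=12 .$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for a linear target $\ell'\theta$ below by $\ell'(\mathcal I_{\rm data}+\mathcal I_{\rm prior})^{-1}\ell$. Apply it conditionally on $D_n$, which is independent of $\theta$. In the notation of (C.2),
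$$\mathcal I_{\rm data}=12\operatorname{diag}(S_0,S_1),\qquad \ell=\sqrt{12}\,(-\tau,\tau)/n.$$
The bound is thus at least $\Lambda_n(\psi)/n$. Taking expectations proves (A.2). ∎

### A.3 Proof of Theorem 4.1

For bounded $f$,
$$\frac1n\sum_i\{A_i-\pi(Z_i)\}f(Z_i)=\frac{B_{1n}(w,\pi f)}{\sqrt n}-\frac1n\sum_iA_i(w_i-w_i^*)(\pi f)(Z_i)\to_p0 .$$
So Assumption 2.2 holds. With $f_t=\sum_a\sigma_a^2\,\mathbb I\{\sigma_a^2>t\}$,
$$\frac1n\sum_i(w_i-w_i^*)^2\sigma_i^2\le t\,C_n(w)+\frac2n\sum_i(w_i^2+c^{-2})f_t(Z_i).$$
On an event of $K$-control, the last term has expectation at most $2(K+c^{-2})\int f_t\,dG$, which vanishes as $t\to\infty$. The left side is therefore $o_p(1)$. Conditioning on $D_n$ gives
$$\frac1{\sqrt n}\sum_i\varsigma_i(w_i-w_i^*)\varepsilon_i\to_p0,\qquad\frac1n\sum_i(w_i-w_i^*)^2\varepsilon_i^2\to_p0 .$$
The first limit and (4.1) prove efficiency.

Let $\varphi_i=\varsigma_iw_i^*\varepsilon_i+(m_1-m_0)(Z_i)$. The second limit and Lemma 4.1 give $n^{-1}\sum_i(\hat\varphi_i-\varphi_i)^2\to_p0$. By Lemma C.1, the sample variance of the $\varphi_i$ converges to $\mathbb V_*$. ∎

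### A.4 Proof of Theorem 4.2

**Case (a).** The hypotheses imply $c\le\pi\le1-c$ almost everywhere. Fix an arm $a$. Let $q_i=p_i$ if $a=1$ and $q_i=1-p_i$ otherwise, and put
$$u_i=1\Big/\max\Big\{c,\ i^{-1}\sum_{s\le i}q_s\Big\}.$$
Give each covariate value a budget $R_1(z)=n$. Define, pointwise in $z$,
$$v_i=\begin{cases}u_i&\text{if }R_i\le2(n+1-i-b_n),\\2/c&\text{otherwise,}\end{cases}\qquad \omega_i=\min\{v_i,R_i/q_i\},\qquad R_{i+1}=R_i-\omega_iq_i,$$
with $\omega_i=v_i$ when $q_i=0$. A unit in arm $a$ receives the weight $w_i=\omega_i(Z_i)$. The function $\omega_i$ is determined before unit $i$ arrives and takes values in $[0,2/c]$.

*The budget is exhausted.* Suppose that $n\ge2b_n$ and that the window condition holds at $z$. Let $i\le n$ be the last index with $R_i\le2(n+1-i-b_n)$. Such an index exists because $i=1$ qualifies. If $R_{n+1}>0$, then $\omega_s=2/c$ for all $s>i$, and
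$$R_i>\frac2c\sum_{s>i}q_s\ge2b_n\Big\lfloor\frac{n-i}{b_n}\Big\rfloor\ge2(n+1-i-b_n).$$
This is a contradiction. Hence, on an event $E_n$ of probability tending to one, $\sum_i\omega_iq_i=n$ holds $G$-almost everywhere for both arms.

*Stability.* The variables
$$(I_{ai}w_i-1)f(Z_i)-\int(\omega_iq_i-1)f\,dG$$
are martingale differences with variances at most $4c^{-2}\|f\|^2$. The subtracted integrals sum to zero on $E_n$. Thus $w$ is $12c^{-2}$-controlled there.

*Cost.* Draw $z$ from $G$ independently of the experiment. Then $u_i(z)\to_p1/\pi_a(z)$. Moreover,
$$e_n=\frac1n\max_{i\le n}\Big|\sum_{s\le i}u_s(z)q_s(z)-i\Big|\to_p0 .$$
Indeed, the convergence holds at $i=\lfloor nt\rfloor$ for each fixed $t$, and the summands are bounded. Induction shows that $\omega_i(z)=u_i(z)$ for all $i\le n(1-e_n)-2b_n-1/c$. Bounded convergence gives
$$\frac1n\sum_i\mathbb E\int(\omega_i-1/\pi_a)^2\,dG\to0.$$
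Summing over the arms gives $\mathbb E\,C_n(w)\to0$.

**Case (b).** Condition on the covariates throughout. Put
$$u_i=A_i-\pi(Z_i),\qquad \Sigma^+=(\Sigma_n-L\,\mathrm{Id})_+,\qquad \Gamma=L\,\mathrm{Id}+\Sigma^+\succeq\Sigma_n.$$
Let $\hat u_i$ be the best linear predictor of $u_i$ from $u_1,\dots,u_{i-1}$, without intercept, computed as if $u$ had second moment matrix $\Gamma$. Under $\Gamma$ the prediction errors are orthogonal, with second moments $v_i\in[L,\Gamma_{ii}]$. Since $\Sigma_n\preceq\Gamma$ and $\Sigma^+\preceq\Sigma_n$, under the true law
$$\mathbb E\,\hat u_i^2\le\Gamma_{ii}-v_i\le\Sigma^+_{ii}\le1,\qquad \mathbb E(u-\hat u)(u-\hat u)'\preceq(L+1)\,\mathrm{Id}.$$
Let $q_{ai}$ be the probability of arm $a$ given the earlier assignments, and set
$$w_i=w_i^*\big(1-\varsigma_i\hat u_i/q_{A_i,i}\big).$$
Then $\mathbb E\,C_n(w)\le c^{-4}\operatorname{tr}\Sigma^+/n$ and $\mathbb E\,w_i^2\le C$. Furthermore,
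$$I_{ai}w_i-1=\frac{2a-1}{\pi_a(Z_i)}\Big\{(u_i-\hat u_i)-\Big(\frac{I_{ai}}{q_{ai}}-1\Big)\hat u_i\Big\}.$$
The second term in braces is a martingale difference with variance at most $1/c$. Hence $\mathbb E|B_n(w,f)|^2\le Cn^{-1}\sum_if(Z_i)^2$. Averaging over the covariates proves stability. ∎

### A.5 Proof of Theorem 4.3

**Parts (a) and (b).** Let $s(z)$ be the stratum containing $z$. For bounded $h$ and $f\in L_2(G)$, put
$$X=\sum_iI_{ai}\,h\big(N(s(Z_i))\big)f(Z_i).$$
Let $N_z$ be one plus a binomial variable with parameters $n-1$ and $G(s(z))$. We claim that
$$\mathbb EX=n\int f(z)\,\mathbb E[(p_ah)(N_z)]\,dG(z),\qquad\operatorname{Var}X\le Cn\|h\|_\infty^2\|f\|^2.\tag{A.3}$$
Given the stratum labels, the stratum totals in $X$ are independent. Their second moments are at most $\|h\|_\infty^2N(s)^2\,\mathbb E[f^2\mid s]$. Since $nG(s)$ is bounded, the expected conditional variance obeys the stated bound.

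The conditional mean is $\sum_sN(s)(p_ah)(N(s))\,\mathbb E[f\mid s]$, which gives the formula for $\mathbb EX$. Deleting a unit from stratum $s$ changes this sum by at most $2\|h\|_\infty N(s)\,|\mathbb E[f\mid s]|$. The Efron–Stein inequality bounds its variance as required.

By Lebesgue differentiation, $nG(s(z))\to\lambda g(z)$ almost everywhere. Thus (A.3) gives
$$X/n\to_p\mathbb E[(p_ah)(N')f(Z)].\tag{A.4}$$
By approximation, this extends to $f\in L_1(G)$.

For (a), let $\pi_{an}(z)=\mathbb E\,p_a(N_z)$ and use the weights $1/\pi_{an}(Z_i)$ in arm $a$. They are uniformly bounded for large $n$. Their cost vanishes because $\pi_{an}\to\pi_a$ almost everywhere. By (A.3), $B_{an}(w,f)$ has mean zero and variance at most $C\|f\|^2$. Theorem 4.1 applies.

For (b), (A.3) with $h=1/p_a$ proves stability in the same way. Equation (A.4) with $h=1/p_a^2$ gives $n^{-1}\sum_iw_i^2\sigma_i^2\to_p\mathbb V_0^\sharp$. Now use (4.1) and Lemma C.1.

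**Part (c).** On $\Theta$ we have $\mathbb V_0^\sharp=\int g\,\phi(\lambda g)\,dz$, where
$$\phi(y)=\sum_a\mathbb E\big[1/p_a(1+\operatorname{Poisson}(y))\big].$$
Both $\phi$ and $\mathbb V_0^\sharp$ are lower semicontinuous by Fatou's lemma. For $v,t>0$ and $j\in\mathbb N$, let
$$\mathcal F=\Big\{(g,m_0,m_1):\ \Pr\big(\sqrt n|T_n-\bar\beta_n|>t\big)\le F(v,t)\text{ for all }n\ge j\Big\}.$$
At fixed $n$, convergence in $\Theta$ implies convergence of the data law in total variation and of $\bar\beta_n$ in probability. Hence $\mathcal F$ is closed.

We show that no interior point of $\mathcal F$ has $\mathbb V_0^\sharp>v$. The set $\mathcal F\cap\{\mathbb V_0^\sharp>v\}$ then lies in the boundary of a closed set and is nowhere dense. Taking the union over rational $v,t$ and all $j$ proves (c).

Suppose that $(g^\circ,m_0^\circ,m_1^\circ)$ is an interior point with $\mathbb V_0^\sharp>v$. Such points form an open set. We may therefore take $g^\circ$ to be a step function with values in $(1/2,2)$. Let $u_s$ be its value at the left endpoint of stratum $s$.

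*Step 1: a prior on the covariate density.* Fix a small $\rho>0$. In an auxiliary model, independently across strata, draw $\xi_s$ uniformly from $[u_s-\rho,u_s+\rho]$. Then draw $N(s)\sim\operatorname{Poisson}(\lambda\xi_s)$, and then the assignments.

Condition on $\sum_sN(s)=n$. Given $\xi$, the counts are now multinomial. They are the counts of the actual experiment with density $g=\xi_s/\bar\xi$ on stratum $s$, where $\bar\xi$ is the average of the $\xi_s$. We use the conditioned law of $\xi$ as the prior. Given $D_n$, the $\xi_s$ are independent, each with its auxiliary conditional law given $N(s)$.

In the auxiliary model, $\lambda\sum_s\xi_s/n\to_p1$. By Stirling's formula, the conditioning event thus has probability $e^{-o(n)}$. Averages over strata of variables bounded by $C(1+N(s))$ obey exponential Chernoff bounds, so their laws of large numbers survive the conditioning. In particular, $\bar\xi\to_p1$. Write $\mathbb E^\circ$ for the auxiliary law of one stratum $(u,\xi,N)$, where $u$ is the value of $g^\circ$ at a uniform point.

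*Step 2: a prior on the regression functions.* Fix bounded functions $b_a(u,\xi)$ and put $\bar b_a(u,N)=\mathbb E^\circ[b_a\mid u,N]$. Draw $\vartheta\sim\mathcal N(0,\gamma^2)$ independently. On stratum $s$, set
$$m_a=m_a^\circ+(2a-1)\,\vartheta\,b_a(u_s,\xi_s)/\sqrt n .$$
For small $\rho$, the resulting triple belongs to $\mathcal F$ with probability tending to one. Let $\bar\beta_n^\circ$ be the conditional ATE computed from $m^\circ$, which is a function of $D_n$. Step 1 gives
$$\sqrt n(\bar\beta_n-\bar\beta_n^\circ)=\kappa\vartheta+o_p(1),\qquad\kappa=\lambda^{-1}\mathbb E^\circ\big[N(\bar b_0+\bar b_1)\big].$$

*Step 3: reduction to a Gaussian shift.* Given $(D_n,\vartheta)$, the outcome vectors of different strata are independent Gaussian location mixtures. Replace each mixture by the Gaussian law at its mean location. This amounts to replacing $b_a(u_s,\xi_s)$ by $\bar b_a(u_s,N(s))$.

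The chi-square divergence for stratum $s$ is $\mathbb E\exp(\zeta'\tilde\zeta)-1$, where $\zeta$ and $\tilde\zeta$ are independent copies of the centered location vector. Here $\mathbb E\,\zeta'\tilde\zeta=0$ and $|\zeta'\tilde\zeta|\le C\vartheta^2N(s)/n$. The divergence is therefore at most $C_\vartheta N(s)^2/n^2$. Since $\mathbb E\sum_sN(s)^2=O(n)$, these divergences sum to $o_p(1)$. The replacement thus changes the joint law of $\vartheta$ and the data by $o(1)$ in total variation.

After the replacement, the posterior of $\vartheta$ is normal with precision
$$\gamma^{-2}+\frac1n\sum_{a,s}N(a,s)\,\bar b_a(u_s,N(s))^2\to_p\gamma^{-2}+\mathcal I,\qquad\mathcal I=\lambda^{-1}\mathbb E^\circ\Big[N\sum_ap_a(N)\bar b_a^2\Big].$$
So the prior average of $\Pr(\sqrt n|T_n-\bar\beta_n|>t)$ has lower limit at least $F(\kappa^2/(\gamma^{-2}+\mathcal I),t)$. By the definition of $\mathcal F$, this is at most $F(v,t)$. Letting $\gamma\to\infty$ gives $\kappa^2\le v\,\mathcal I$, and hence $2\kappa-\mathcal I\le v$.

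Let $\mu$ be the auxiliary law of $(u,N)$ weighted by $N/\lambda$. We have shown that
$$\sum_a\int(2\bar b_a-p_a\bar b_a^2)\,d\mu\le v\qquad\text{for all bounded }b_0,b_1.\tag{A.5}$$

*Step 4: completeness.* The functions $\bar b$ are dense in $L_2(\mu)$. Indeed, suppose that $h\in L_2(\mu)$ is orthogonal to all of them. Then $\mathbb E^\circ[Nh(u,N)\mid u,\xi]=0$ almost surely. For each $u$, the power series $\sum_NNh(u,N)(\lambda\xi)^N/N!$ converges absolutely and vanishes for almost every $\xi$ in an interval. Its coefficients are therefore zero.

It follows that (A.5) holds with $\bar b_a$ replaced by $\min\{1/p_a,r\}$. Letting $r\to\infty$ gives
$$v\ge\sum_a\int\frac{d\mu}{p_a}=\mathbb E^\circ[\xi\,\phi(\lambda\xi)].$$
Finally let $\rho\downarrow0$. Fatou's lemma gives $v\ge\int g^\circ\phi(\lambda g^\circ)\,dz$, a contradiction. ∎

## Appendix B. Proofs of additional lemmas

### B.1 Proof of Lemma 3.1

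Consider square-integrable functions $(\chi,v)$ of $D_n$ with values in $\mathbb R\times\mathbb R^n$. For $\|\psi\|^2\le\eta$, define
$$J_\psi(\chi,v)=\mathbb E\Big[\frac x\delta(1-\chi)^2+\frac{|v|^2}n+\sum_a\Big|\chi B_{an}(w^*,\psi)+\frac1{\sqrt n}\sum_iI_{ai}v_i\psi(Z_i)\Big|^2\Big].$$
As in Section A.2, these functions are convex, coercive and lower semicontinuous, and the family is closed under convex combinations.

Let $w^\psi$ be the minimizer in (3.1). The choice $\chi=\mathbb I\{M_n(\psi)\le x\}$ and $v=\chi\,(w^\psi-w^*)$ gives $J_\psi\le2x$. By Lemma C.2, one pair $(\chi,v)$ satisfies $J_\psi\le2x$ for all $\psi$.

Put $E=\{\chi\ge1/2\}$. Set $w=w^*+v/\chi$ on $E$ and $w=w^*$ elsewhere. The three terms of $J_\psi$ give
$$\Pr(E^c)\le8\delta,\qquad\mathbb E[\mathbb I_EC_n(w)]\le8x,\qquad\mathbb E\big[\mathbb I_E|B_n(w,f)|^2\big]\le(8x/\eta)\|f\|^2,$$
where the last bound uses $\psi=\sqrt\eta\,f/\|f\|$.

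Now multiply $f$ by independent random signs on the dyadic cubes of side $2^{-\ell}$, and average the last bound over the signs. Since $G$ is atomless, the covariates almost surely lie in distinct cubes for large $\ell$. Fatou's lemma gives
$$\mathbb E\Big[\mathbb I_E\,\frac1n\sum_i(w_i-1)^2f(Z_i)^2\Big]\le(8x/\eta)\|f\|^2 .$$
The inequality $w_i^2\le2(w_i-1)^2+2$ completes the proof. ∎

### B.2 Proof of Lemma 4.1

Fix $a$ and ignore cells of $G$-measure zero. On the cell $J$, define the nonrandom function
$$\bar m=\bar m_J=\frac{\int_Jm_a\,dG}{G(J)+n^{-1/2}}.$$
Then $\bar m=(1-t_n)\,\mathbb E[m_a\mid\mathcal P_n]$, where $0\le t_n\le1$ and $\int t_n\,dG\le L_n/\sqrt n$. Martingale convergence gives $\|\bar m-m_a\|\to0$. By $K$-control, the first assertion holds with $\bar m-m_a$ in place of $\hat m_a-m_a$. It remains to treat $\hat m_a-\bar m$.

On $J$, this difference equals $n^{-1/2}U_J/\{G_n(J)+n^{-1/2}\}$, where
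$$U_J=\frac1{\sqrt n}\sum_iI_{ai}w_i\varepsilon_i\mathbb I_J(Z_i)+B_{an}(w,m_a\mathbb I_J)+\sqrt n\int_J(m_a-\bar m_J)\,d(G_n-G).$$
Thus $\mathbb E[\mathbb I_{E_n}\sum_JU_J^2]\le3(K+1)\,\mathbb E\,Y(a)^2$.

By Chebyshev's inequality, with probability at least $1-L_n/\sqrt n$, every cell satisfies
$$G_n(J)+n^{-1/2}\ge\tfrac12\{G(J)+n^{-1/2}\}\ge n^{-1/4}G(J)^{1/2}.$$
On this event, $|\hat m_a-\bar m|\le n^{-1/4}|U_J|\,G(J)^{-1/2}$ on $J$. By the Cauchy–Schwarz inequality,
$$|B_n(w,\hat m_a-\bar m)|^2+\frac1n\sum_i(1+w_i^2)(\hat m_a-\bar m)^2(Z_i)$$
is at most
$$\frac1{\sqrt n}\Big(\sum_JU_J^2\Big)\sum_J\frac{|B_n(w,\mathbb I_J)|^2+n^{-1}\sum_i(1+w_i^2)\mathbb I_J(Z_i)}{G(J)} .$$
On $E_n$, the last sum has expectation at most $(K+1)L_n$. The product is therefore $O_p(L_n/\sqrt n)=o_p(1)$.

Finally, the remainder in (4.1) equals $B_{1n}(w,m_1-\hat m_1)-B_{0n}(w,m_0-\hat m_0)$. ∎

## Appendix C. Auxiliary results

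**Lemma C.1.** *Under Assumption 2.2, $n^{-1}\sum_iI_{ai}h(W_i)\to_p\mathbb E[\pi_a(Z)h(W)]$ for every integrable $h$. If the weights $w(D_n)$ are uniformly bounded and $n^{-1}\sum_iw_i^2\sigma_i^2\to_pv$ for a constant $v$, then*
$$\sqrt n(\bar\beta_n-\beta)+\frac1{\sqrt n}\sum_i\varsigma_iw_i\varepsilon_i\to_d\mathcal N\big(0,\ v+\operatorname{Var}[(m_1-m_0)(Z)]\big).$$
*In particular, this holds for $w^*$ with $v=\mathbb V_0$.*

*Proof.* Given $D_n$, the $W_i$ are independent with laws $Q(\cdot\mid Z_i)$. For bounded $h$, the first claim follows from Chebyshev's inequality and Assumption 2.2. It extends by $L_1$ approximation.

Given $D_n$, the terms $\varsigma_iw_i\varepsilon_i$ are independent and centered. Their Lindeberg sum tends to zero in expectation, because the weights are bounded and the potential outcomes have finite second moments. The conditional characteristic function of their normalized sum thus converges in probability to that of $\mathcal N(0,v)$. The remaining term is $D_n$-measurable and obeys the ordinary central limit theorem. ∎

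The next lemma is a form of the minimax theorem of Fan (1953).

**Lemma C.2.** *Let $\mathcal J$ be a family of convex, lower semicontinuous functions from a Hilbert space to $[0,\infty]$, each with bounded sublevel sets. Suppose that $\mathcal J$ is closed under convex combinations with positive coefficients. If every member has infimum at most $t<\infty$, then some point $\xi$ satisfies $J(\xi)\le t$ for all $J\in\mathcal J$.*

*Proof.* The sets $\{J\le t+\epsilon\}$, for $J\in\mathcal J$ and $\epsilon>0$, are weakly compact. It suffices to check the finite intersection property.

Given $J_1,\dots,J_r$, consider the set of $y\in\mathbb R^r$ that dominate $(J_1(\xi),\dots,J_r(\xi))$ for some $\xi$. It is a nonempty convex subset of the nonnegative orthant. If its closure omitted $(t,\dots,t)$, separation would give a probability vector $\nu$ with $\inf_y\nu'y>t$. Mixing in a little of the uniform vector makes $\nu$ strictly positive and preserves this inequality. Then $\sum_j\nu_jJ_j$ has infimum greater than $t$, a contradiction. ∎

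**Lemma C.3.** *Suppose that, for each $j$ and all large $n$, the weights $w^j$ are $K_j$-controlled on an event $E_n^j$ of probability at least $1-\delta_j$, where $\delta_j\to0$. Then stable weights $w$ exist. If also $\mathbb I_{E_n^j}C_n(w^j)\to_p0$ for each $j$, they can be chosen with $C_n(w)\to_p0$.*

*Proof.* Take $E_n^j$ to be empty for the finitely many exceptional $n$. Let $w=w^j$ for the least $j$ such that $E_n^j$ occurs, and let $w=w^*$ if there is none. On $E_n^1\cup\dots\cup E_n^r$, these weights are $(K_1+\dots+K_r)$-controlled, and their cost is at most $\sum_{j\le r}\mathbb I_{E_n^j}C_n(w^j)$. ∎

For variance functions bounded away from zero and infinity, define
$$\Lambda_n(\psi)=\min_{w\in\mathbb R^n}\Big\{\frac1n\sum_i\sigma_i^2w_i^2+|B_n(w,\psi)|^2\Big\}.\tag{C.1}$$
This definition also applies to square-integrable $\ell_2$-valued $\psi$. For a finite dictionary, the ridge identity gives
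$$\Lambda_n(\psi)=\frac1n\sum_a\tau'(\mathrm{Id}+S_a)^{-1}\tau,\qquad\tau=\sum_i\psi(Z_i),\qquad S_a=\sum_i\frac{I_{ai}\psi(Z_i)\psi(Z_i)'}{\sigma_a^2(Z_i)}.\tag{C.2}$$

**Lemma C.4.** *Let Assumption 2.2 hold and fix $\eta>0$. Put $h_a=\sigma_a^2/\pi_a$, $h=(h_0,h_1)$ and $\psi^+=(\psi,\sqrt\eta\,h)$. There are variables $e_n\ge0$, not depending on $\psi$, such that $\mathbb E\,e_n\to0$ and*
$$\Lambda_n(\psi^+)\ge\mathbb V_0+M_n^\sigma(\psi)-e_n,\qquad\Lambda_n(\psi)\le\mathbb V_0+M_n^\sigma(\psi^+)+e_n .$$

*Proof.* For every $w$,
$$\frac1n\sum_i\sigma_i^2w_i^2=\frac1n\sum_i\sigma_i^2w_i^{*2}+C_n^\sigma(w)+\frac2{\sqrt n}\sum_a\{B_{an}(w,h_a)-B_{an}(w^*,h_a)\}.$$
By Assumption 2.2 and boundedness, the first term on the right converges to $\mathbb V_0$ in $L_1$, and $n^{-1/2}B_{an}(w^*,h_a)\to0$ in $L_1$. Also $2|y|/\sqrt n\le\eta y^2+1/(\eta n)$ for every real $y$. Hence
$$\Big|\frac1n\sum_i\sigma_i^2w_i^2-\mathbb V_0-C_n^\sigma(w)\Big|\le|B_n(w,\sqrt\eta\,h)|^2+e_n,$$
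where $e_n$ does not depend on $w$ and $\mathbb E\,e_n\to0$. Add $|B_n(w,\psi)|^2$ to each of the two resulting inequalities and minimize over $w$. ∎

**Lemma C.5.** *Let $\Psi$ be $\ell_2$-valued with $\|\Psi\|<\infty$. Draw $m_a=\sum_j\theta_{aj}\Psi_j$ with independent standard normal coefficients, and take standard normal errors. Averaged over this prior, every estimator satisfies*
$$\Pr\big(\sqrt n|T_n-\bar\beta_n|>t\big)\ge\mathbb E\,F(\Lambda_n(\Psi),t)\qquad(t>0).$$

*Proof.* The series converges almost surely in $L_2(G)$ and $G$-almost everywhere, so it defines a prior on $\mathbf Q(G)$. The coefficients are independent of $D_n$. Given $D_n$, the outcomes and $\sqrt n\,\bar\beta_n$ are jointly centered Gaussian. The posterior variance of $\sqrt n\,\bar\beta_n$ is therefore its smallest linear prediction error, which equals $\Lambda_n(\Psi)$ by (2.1). Among intervals of length $2t$, a normal law gives the greatest probability to the one centered at its mean. ∎
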